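# Best Subset Selection by Coordinate Descent: A Short Convergence Proof and the Role of Spacer Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cyclic coordinate descent algorithm of Hazimeh and Mazumder for $L_0$-regularized least squares with additional convex penalties. Their main theorem says that the support is eventually constant and that the iterates converge to a coordinate-wise minimum with that support. We give a short, self-contained proof. The key observation is that the cost of inserting a fixed coefficient is an affine function of the other coefficients. If a coordinate were removed infinitely often, one such function would vanish identically, and the tie-breaking rule would forbid the removal. We also show that the rank and initialization assumptions of the theorem can be omitted, and that the spacer steps cannot.

## 1 Introduction

Let $y\in\mathbb R^n$, and let $X\in\mathbb R^{n\times p}$ have columns $X_1,\dots,X_p$ of unit Euclidean norm. Given $\lambda_0>0$ and $\lambda_1,\lambda_2\ge0$, the penalized subset selection problem is

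$$\min_{\beta\in\mathbb R^p}\ F(\beta)\stackrel{\rm def}{=}f(\beta)+\lambda_0\|\beta\|_0,\qquad f(\beta)\stackrel{\rm def}{=}\tfrac12\|y-X\beta\|^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2, \tag{1}$$

where $\|\beta\|_0$ counts nonzero entries. Hazimeh and Mazumder [4] approach Problem (1) by cyclic coordinate descent (CD) with exact minimization in each coordinate. They interleave occasional *spacer steps*, which are passes of CD on $f$ over the current support. Theorem 2 of [4] establishes convergence of this method, and their convergence rate and local search guarantees are deduced from it.

**The difficulty:** Under exact minimization, a coefficient can jump to zero while the objective decreases by an arbitrarily small amount. Convergence of the objective values therefore does not by itself bound the number of support changes.

**Our contributions:**

1. We give a short proof of Theorem 2 of [4] at full strength (Theorem 1). It uses only elementary convexity and the Bolzano–Weierstrass theorem, and is contained in Sections 2 and 3.
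2. Separately, we show that the conclusion holds without any rank or initialization assumption (Theorem 2).
3. We give an instance with five features on which CD without spacer steps does not converge (Theorem 3).

### 1.1 Related work

The only earlier proof of the theorem that we know of is in [4]; our numbering and comparisons refer to its March 2018 version. Xu et al. [8] adapt that analysis to Bayesian networks. We retain several ideas from [4]: the bound on the support size, the use of spacer steps to show that limit points are optimal on their supports, and the comparison of two limit points whose supports differ by one index.

The main change is in how that comparison is made. In [4], one selects a limit point of largest support, derives a formula for the coefficient being removed, and splits into cases according to orthogonality of columns (Lemma 10). The outcome is then played against a quantitative bound on the decrease caused by a removal (Lemma 11). Our Lemma 5, a statement about one affine function, replaces all of these steps.

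The second change is to prove at the outset that nonzero coefficients stay away from zero. This makes the counting argument in Lemma 8(4) of [4] and the separate argument for its Lemma 9 unnecessary. Such a gap is a familiar tool for iterative hard thresholding [2], and spacer steps are also classical [1].

Other analyses avoid the difficulty described above. Dedieu et al. [3] use a conservative step size, which gives sufficient decrease but changes the algorithm and its fixed points. Marjanovic and Hero [6] study exact CD for $L_0$-penalized inverse covariance estimation, under an assumption that excludes persistent support changes near ties. Powell [7] gave the classical examples of cycling in CD, for differentiable objectives.

### 1.2 Notation and Preliminaries

We write $[p]=\{1,\dots,p\}$, $e_j$ for the $j$th coordinate vector, and $\mathrm{Supp}(\beta)=\{i:\beta_i\neq0\}$. The vector $\beta[i\to t]$ is $\beta$ with its $i$th entry replaced by $t$. For $S\subseteq[p]$, let $X_S$ consist of the columns indexed by $S$, and put

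$$\mathbb R^S=\{\beta:\mathrm{Supp}(\beta)\subseteq S\},\qquad \Omega_S=\{\beta:\mathrm{Supp}(\beta)=S\}.$$

The set $\Omega_S$ is open in $\mathbb R^S$. On it, $F=f+\lambda_0|S|$ is differentiable, with gradients taken within $\mathbb R^S$. By convexity, a point of $\Omega_S$ with zero gradient minimizes $f$ over $\mathbb R^S$. For $S=\emptyset$, both sets are $\{0\}$ and these statements are trivial.

## 2 Coordinate-wise Minima

**Definition 1.** *A vector $B$ is a coordinate-wise (CW) minimum if $F(B)\le F(B[i\to t])$ for all $i\in[p]$ and $t\in\mathbb R$.*

Put $a=1+2\lambda_2$, $\theta=\sqrt{2\lambda_0/a}$ and $\widetilde\beta_i=\langle y-\sum_{j\ne i}X_j\beta_j,X_i\rangle$. The algorithm uses two coordinate updates:

$$u_i(\beta)=\frac{\mathrm{sign}(\widetilde\beta_i)\max\{|\widetilde\beta_i|-\lambda_1,0\}}{a},\qquad 
T_i(\beta)=\begin{cases}u_i(\beta)&\text{if }|u_i(\beta)|\ge\theta,\\ 0&\text{otherwise.}\end{cases} \tag{2}$$

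The map $u_i$ is continuous. The next lemma records the other standard facts that we need. Its first part says that $T_i$ breaks ties in favor of a nonzero value.

**Lemma 1.** *(Coordinate Updates)*

1. *$T_i(\beta)$ minimizes $t\mapsto F(\beta[i\to t])$. If $T_i(\beta)=0$, there is no other minimizer.*
2. *If $\beta_i\ne0$, replacing $\beta_i$ by $u_i(\beta)$ lowers $F$ by at least $\frac12(\beta_i-u_i(\beta))^2$.*

*Proof.* Up to a constant, $f(\beta[i\to t])$ equals $\varphi(t)=\frac a2t^2-\widetilde\beta_it+\lambda_1|t|$. This function has minimum $-\frac a2u^2$, attained at $u=u_i(\beta)$. Thus $\varphi(t)+\lambda_0\ge\frac a2(\theta^2-u^2)$, with equality at $t=u$. Comparing with $\varphi(0)=0$ gives Part 1. For Part 2, strong convexity gives $\varphi(\beta_i)-\varphi(u)\ge\frac a2(\beta_i-u)^2$, and the support does not grow. □

## 3 Cyclic Coordinate Descent: A Short Convergence Proof

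We restate the algorithm of [4].

> **Algorithm 1: CD with spacer steps.** Fix a positive integer $C$, start at $\beta=\beta^0$, and give every support a counter equal to zero. Repeat the following for $i=1,\dots,p,1,\dots,p,\dots$
>
> 1. *Non-spacer step.* Set $\beta_i\leftarrow T_i(\beta)$, and add one to the counter of the resulting support $S$.
> 2. *Spacer step.* If this counter has reached $Cp$, reset it to zero and set $\beta_l\leftarrow u_l(\beta)$ for each $l\in S$ in turn.

Let $\beta^k$ be the vector after $k$ steps, where a whole spacer step counts as one step. We call the change made by a single coordinate update a *move*. By Lemma 1, no update increases $F$, so $F(\beta^k)\downarrow F^*$ for some $F^*\ge0$.

### 3.1 Convergence Analysis

When $\lambda_2=0$, the theorem of [4] makes the following two assumptions. When $\lambda_2>0$, it makes none.

**Assumption 1.** *Any $\min\{n,p\}$ columns of $X$ form a linearly independent set.*

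**Assumption 2.** *If $p>n$, then $F(\beta^0)\le\min f+\lambda_0n$.*

Assumption 2 combines the two cases listed in [4], because $\min f=0$ when $p>n$, $\lambda_1=\lambda_2=0$ and Assumption 1 holds. The assumptions enter only through the following lemma.

**Lemma 2.** *Suppose that $\lambda_2>0$ or that Assumptions 1 and 2 hold. Then $f$ is strongly convex on $\mathbb R^S$ whenever $S$ is the support of an iterate, and $\{\beta^k\}$ is bounded.*

*Proof.* Strong convexity is clear if $\lambda_2>0$. Otherwise, by Assumption 1, it suffices to check that $\|\beta^k\|_0\le n$. This is trivial if $p\le n$. If $p>n$, it follows from

$$\min f+\lambda_0\|\beta^k\|_0\le F(\beta^k)\le F(\beta^0)\le\min f+\lambda_0n.$$

Hence the iterates lie in finitely many sets $\{\beta\in\mathbb R^S:f(\beta)\le F(\beta^0)\}$, each of which is bounded. □

The next lemma keeps the nonzero coefficients away from the discontinuity of $F$.

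**Lemma 3.** *(Gap) The moves made in spacer steps tend to zero. From some iteration on, spacer steps preserve the support and every nonzero coefficient has magnitude at least $\theta/2$. Consequently, if a subsequence of $\{\beta^k\}$ converges to $B$, then its terms eventually have support $\mathrm{Supp}(B)$, and $F(B)=F^*$.*

*Proof.* By Lemma 1(2), the spacer moves are square-summable, so eventually each has size at most $\theta/(2p)$. A non-spacer update leaves its coordinate either zero or of magnitude at least $\theta$. At most $p$ spacer steps occur before the next non-spacer update of that coordinate. In the first case they do not touch it, and in the second they change it by at most $\theta/2$ in total. This proves the second sentence.

Along a convergent subsequence, each coordinate is therefore either eventually zero or has a nonzero limit. The last sentence follows, since $f$ is continuous. □

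The spacer steps make each limit point optimal on its own support.

**Lemma 4.** *(Limit Points) Suppose that $\{\beta^k\}$ is bounded. If $B$ is a limit point with support $S$, then $B$ minimizes $F$ over $\Omega_S$.*

*Proof.* By Lemma 3, infinitely many non-spacer steps produce the support $S$. So infinitely many spacer steps start in $\Omega_S$. Take a subsequence of them whose starting points converge, say to $B'$. By Lemma 3, $B'\in\Omega_S$ and $F(B')=F^*=F(B)$.

Since the moves tend to zero, the intermediate vectors of these spacer steps also converge to $B'$. For $i\in S$, the vector just after the update of $i$ satisfies $\partial_if=0$. Passing to the limit gives $\partial_if(B')=0$ for every $i\in S$. Thus $B'$ minimizes $F$ over $\Omega_S$, and so does $B$. □

The following lemma is the key step. It says that a tie between two minimizers forces a tie everywhere.

**Lemma 5.** *(Ties Propagate) Let $j\notin R$ and $c\neq0$. Suppose that $b$ minimizes $F$ over $\Omega_R$, that $b+ce_j$ minimizes $F$ over $\Omega_{R\cup\{j\}}$, and that $F(b+ce_j)=F(b)$. Then $F(x+ce_j)=F(x)$ for every $x\in\Omega_R$.*

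*Proof.* For $x\in\Omega_R$, the difference

$$F(x+ce_j)-F(x)=-c\,\langle y-Xx,X_j\rangle+\tfrac a2c^2+\lambda_1|c|+\lambda_0$$

is an affine function of $x$. It vanishes at $b$. Its gradient also vanishes at $b$, because both terms on the left are differentiable and minimal there. Hence it is identically zero. □

We can now prove Theorem 2 of [4].

**Theorem 1.** *Suppose that $\lambda_2>0$ or that Assumptions 1 and 2 hold. Then the iterates of Algorithm 1 have the following properties.*

1. *There is a set $S$ such that $\mathrm{Supp}(\beta^k)=S$ for all sufficiently large $k$.*
2. *$\beta^k\to B$, where $B$ is a CW minimum whose support is $S$.*

*Proof.* **Part 1.** Late spacer steps preserve the support. It therefore suffices to show that only finitely many non-spacer steps remove an index, since afterwards the support can only grow.

Suppose not. Then there are $R$ and $j\notin R$ such that, for infinitely many $k$, a non-spacer step takes $\beta^k\in\Omega_{R\cup\{j\}}$ to $\beta^{k+1}\in\Omega_R$. By boundedness, along a subsequence of these $k$ we have

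$$\beta^{k+1}\to b\qquad\text{and}\qquad\beta^k\to b+ce_j$$

for some $b$ and $c$. By Lemma 3, these limits have supports $R$ and $R\cup\{j\}$, and both have objective value $F^*$. By Lemma 4, each is optimal on its support. Lemma 5 now gives

$$F(\beta^{k+1}+ce_j)=F(\beta^{k+1})$$

for each of these $k$. So the step set coordinate $j$ to zero although the nonzero value $c$ was equally good. This contradicts Lemma 1(1).

**Part 2.** By Part 1 and Lemmas 3 and 4, every limit point lies in $\Omega_S$ and is a critical point of $f$ on $\mathbb R^S$. By Lemma 2, there is at most one such point. The bounded sequence $\{\beta^k\}$ therefore converges to some $B\in\Omega_S$.

Fix $i$ and $t$. Each of the infinitely many iterates produced by a non-spacer update of $i$ satisfies $F(\beta^k)\le F(\beta^k[i\to t])$. For large $k$, the two vectors in this inequality have the same supports as $B$ and $B[i\to t]$, respectively. Passing to the limit gives $F(B)\le F(B[i\to t])$. □

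## 4 The Hypotheses: Assumptions and Spacer Steps

The proof of the main theorem is complete. This section adds two results about its hypotheses, with proofs in Section A. The first removes Assumptions 1 and 2.

**Theorem 2.** *Both conclusions of Theorem 1 hold for every $X$ with unit-norm columns, every $y$ and $\beta^0$, and all $\lambda_0>0$ and $\lambda_1,\lambda_2\ge0$.*

Spacer steps were introduced in [4] for the sake of the proof. The second result shows that the theorem is false without them.

**Theorem 3.** *There are an instance of Problem (1), with $p=5$, linearly independent columns and $\lambda_1=\lambda_2=0$, and a starting point from which the cyclic iteration $\beta_i\leftarrow T_i(\beta)$ changes the support in every cycle and does not converge. No tie occurs at any step.*

## A Appendix: Proofs for Section 4

### A.1 Proof of Theorem 2

*Proof.* Lemma 3 does not use Assumptions 1 and 2, so it remains available.

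**Part 1.** The proof of Theorem 1(1) used the assumptions only for boundedness. If $\lambda_1+\lambda_2>0$, boundedness follows from coercivity of $F$.

Now let $\lambda_1=\lambda_2=0$. We work with fitted values in place of coefficients. Let $P_S$ be the orthogonal projection onto the column space of $X_S$. For $\beta\in\Omega_S$,

$$F(\beta)=\tfrac12\|X\beta-P_Sy\|^2+V_S,\qquad V_S\stackrel{\rm def}{=}\tfrac12\|y-P_Sy\|^2+\lambda_0|S|. \tag{3}$$

Suppose that $S$ occurs infinitely often, so that infinitely many spacer steps start in $\Omega_S$. Updating $i\in S$ makes $\langle y-X\beta,X_i\rangle$ zero, and the spacer moves tend to zero. Along the starting points of these steps we thus have $X_S^T(y-X\beta^k)\to0$, which is equivalent to $X\beta^k\to P_Sy$. By (3), $V_S=F^*$. Using (3) again, $X\beta^k\to P_Sy$ along *all* iterates with support $S$.

Suppose that $j$ is removed from $S=R\cup\{j\}$ infinitely often. Along these steps,

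$$\beta_j^kX_j=X\beta^k-X\beta^{k+1}\to P_Sy-P_Ry.$$

Hence $P_Sy-P_Ry=cX_j$ for some $c$. Since $V_S=V_R$, Pythagoras' theorem gives $c^2=2\lambda_0=\theta^2>0$. The vector $P_Sy-P_Ry$ is orthogonal to the columns of $X_R$, so $X_j$ is too. At each of these steps, therefore,

$$u_j(\beta^k)=\langle y,X_j\rangle=\langle P_Sy,X_j\rangle=c.$$

As $|c|=\theta$, rule (2) keeps $j$ in the support, a contradiction.

**Part 2.** We use a standard error-bound argument, in the spirit of [5]. Let $S$ be the final support. If $S=\emptyset$, the iterates are eventually zero and so converge. Suppose that $S\ne\emptyset$.

Eventually, every update of an index $i\in S$ has the form $\beta_i\leftarrow u_i(\beta)$. All moves then tend to zero by Lemma 1(2), so by Lemma 3 the sign vector is eventually a constant $s$. From then on, $f$ agrees along the iteration with the convex quadratic

$$q(x)=\tfrac12\|y-Xx\|^2+\lambda_1\langle s,x\rangle+\lambda_2\|x\|^2,\qquad x\in\mathbb R^S,$$

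and each update of $i\in S$ makes $\partial_iq$ zero.

Let $x^t$ be the iterate at the start of the $t$th cycle through $[p]$. This cycle, including its spacer steps, makes at most $N=p(p+1)$ moves. Let $\ell_t$ be the sum of their absolute values. For large $t$,

$$q(x^t)-q(x^{t+1})\ge\frac{\ell_t^2}{2N},\qquad \|\nabla q(x^t)\|^2\le pa^2\ell_t^2. \tag{4}$$

The first bound follows from Lemma 1(2) and Cauchy–Schwarz. The second holds because each $\partial_iq$ vanishes at some point of the cycle, and the entries of the Hessian are at most $a$ in magnitude.

By (4), $\nabla q(x^t)\to0$. The range of the affine map $\nabla q$ is closed, so it contains zero and $q$ attains its minimum. Put $\Delta_t=q(x^t)-\min q$, and let $\sigma$ be the smallest positive eigenvalue of the Hessian. Diagonalizing the Hessian and using (4), we get

$$\Delta_{t+1}\le\Delta_t\le\frac{\|\nabla q(x^t)\|^2}{2\sigma}\le K(\Delta_t-\Delta_{t+1}),\qquad K=\frac{pa^2N}{\sigma}.$$

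Thus $\Delta_{t+1}\le\frac K{K+1}\Delta_t$, and the lengths $\ell_t\le\sqrt{2N\Delta_t}$ are summable. So the iterates converge.

In either case the limit has support $S$ by Lemma 3. The last paragraph of the proof of Theorem 1 shows that it is a CW minimum. □

### A.2 Proof of Theorem 3

*Proof.* Take $\lambda_0=\frac12$, so that $\theta=1$. For small $\eta>0$, the matrix below is positive definite. We may therefore choose $X$ and $y$ with

$$X^TX=\begin{pmatrix}1&\eta&-\frac16&-\eta&-\frac16\\ \eta&1&-\eta&0&0\\ -\frac16&-\eta&1&-\eta&-\frac16\\ -\eta&0&-\eta&1&0\\ -\frac16&0&-\frac16&0&1\end{pmatrix},\qquad X^Ty=\begin{pmatrix}\frac43\\ 1\\ \frac43-\eta\\ 1-4\eta\\ \frac43\end{pmatrix}.$$

The data can also be centered, by choosing all six vectors in the zero-sum hyperplane of $\mathbb R^6$. For every $\beta$,

$$u_2(\beta)=1+\eta(\beta_3-\beta_1),\qquad u_4(\beta)=1+\eta(\beta_1+\beta_3-4). \tag{5}$$

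Define a *prescribed round* to be two cycles of the updates $\beta_i\leftarrow u_i(\beta)$, except that coordinates 2 and 4 are set to zero in the second cycle. We will find a starting point from which rule (2) performs prescribed rounds forever.

From $(2,0,2,0,2)$, a prescribed round keeps $\beta_1=\beta_3=\beta_5=2$ and takes $(\beta_2,\beta_4)$ through $(1,0),(1,1),(0,1),(0,0)$. All its updates are affine. Hence, for $v=(v_1,v_3,v_5)$, it maps

$$z(v)=(2+v_1,\,0,\,2+v_3,\,0,\,2+v_5)$$

to $z(M_\eta v)$, where $M_\eta$ is a $3\times3$ matrix whose entries are polynomials in $\eta$. Let $w_\eta(v)\in\mathbb R^4$ list the factors multiplying $\eta$ in (5) at the successive visits to coordinates $2,4,2,4$. This vector is linear in $v$ and polynomial in $\eta$.

At $\eta=0$, one cycle replaces each entry of $v$ in turn by one sixth of the sum of the other two. This linear map has eigenvectors $(1,0,0)$, $(4,2,1)$ and $v^0=(-27,9,-3)$, with eigenvalues $0$, $\frac18$ and $-\frac1{27}$. Its square $M_0$ therefore has the simple eigenvalue $\frac1{729}$, with eigenvector $v^0$. The first cycle takes $v^0$ to $(1,-\frac13,\frac19)$, and we find

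$$w_0(v^0)=\left(8,\ \tfrac23,\ -\tfrac8{27},\ -\tfrac2{81}\right).$$

A simple real eigenvalue and a suitably normalized eigenvector remain real and vary continuously under small real perturbations. So for small $\eta>0$ there are $\kappa\in(0,1)$ and $v$ such that $M_\eta v=\kappa v$ and $w_\eta(v)$ has signs $(+,+,-,-)$. Scale $v$ by a small positive factor, so that all updates of coordinates $1,3,5$ exceed 1 in the prescribed round from $z(\tau v)$, for every $\tau\in(0,1]$.

In each such round, (5) shows that the values $u_2$ and $u_4$ exceed 1 in the first cycle and are below 1 in the second. After scaling $v$ further if needed, they are also positive. Thus rule (2) makes exactly the prescribed updates, with no ties. Starting from $z(v)$, the iterate after $2m$ cycles is $z(\kappa^mv)$. The second coordinate exceeds 1 after every odd cycle and equals zero after every even cycle. □

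## References

[1] D. Bertsekas. *Nonlinear Programming*. Athena Scientific, 3rd edition, 2016.

[2] T. Blumensath and M. Davies. Iterative thresholding for sparse approximations. *Journal of Fourier Analysis and Applications*, 14:629–654, 2008.

[3] A. Dedieu, H. Hazimeh, and R. Mazumder. Learning sparse classifiers: Continuous and mixed integer optimization perspectives. arXiv:2001.06471, 2020.

[4] H. Hazimeh and R. Mazumder. Fast best subset selection: Coordinate descent and local combinatorial optimization algorithms. *Operations Research*, 68(5):1517–1537, 2020. Preprint arXiv:1803.01454, March 2018.

[5] Z.-Q. Luo and P. Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. *Journal of Optimization Theory and Applications*, 72:7–35, 1992.

[6] G. Marjanovic and A. O. Hero III. $l_0$ sparse inverse covariance estimation. arXiv:1408.0850, 2014.

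[7] M. J. D. Powell. On search directions for minimization algorithms. *Mathematical Programming*, 4:193–201, 1973.

[8] T. Xu, S. Küçükyavuz, A. Shojaie, and A. Taeb. An asymptotically optimal coordinate descent algorithm for learning Bayesian networks from Gaussian models. arXiv:2408.11977, 2024.
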